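# Nearly optimal convergence rates for loss weighted aggregation in strongly convex federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Klabjan proposed a federated learning scheme in which validators report nearly exact population losses for the models of $K$ workers, and a miner averages the models with softmax weights. We determine how fast a scheme of this kind can converge. We assume honest participants, accurate validators, iid data and one local step per block. The objective is smooth and strongly convex with a Lipschitz Hessian, and the gradient noise is bounded and Lipschitz in the model.

Consider all rules that see the current models only through their losses. For $R$ blocks, $4\le K\le R$ and dimension $d\ge C\log R$, their minimax error is $\frac1{KR}\min\{1,d/R\}$ up to logarithmic factors. The lower bound holds even if the rule knows the objective, remembers all earlier models and adapts every learning rate. The upper bound is attained by an explicit rule that uses two learning rates. When the eigenvalues of the noise covariance decay as $j^{-\nu}$ with $\nu>1$, we obtain the dimension-free minimax rate $K^{-1}R^{-2+1/\nu}$, again up to logarithms. Softmax itself, with a decreasing temperature, reaches $O(R^{-3/2})$ in fixed dimension.

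## 1 Introduction

In federated learning (FL), workers train local models, which are then combined into a global model. The blockchain based framework SABFL of Wu and Klabjan [1] adds validators who score the local models. A miner gives each model a weight proportional to the exponential of its negative loss.

Wu and Klabjan prove convergence for strongly convex objectives, assuming that validators can approximate the population loss to any precision. Their proof uses the losses to show that the aggregate is essentially as good as an average worker. The resulting inequality yields an error of $O(1/R)$ after $R$ blocks. Plain averaging of $K$ workers, which needs no validators, achieves $O(1/(KR))$.

This leaves open what the validators are worth. The rate $1/(KR)$ is optimal when both gradients and function values are noisy [2], but that lower bound does not cover accurate losses. On the other hand, the miner has little freedom. It receives one number for each randomly generated model, and it can only form a convex combination of these models.

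We answer the question for honest participants, iid data and one local step, under Assumptions 1–3 below. Those assumptions add a Lipschitz Hessian and bounded Lipschitz noise to the setting of [1]. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of the gradient noise covariance at the optimum. Our contributions are the following.

First, we prove a lower bound for every rule that sees the current models only through their losses. A logarithmic number of very noisy directions can hide all directions whose variance is somewhat below $1/R$. In the hidden directions, no rule improves on plain averaging by more than a constant factor.

Second, we give a rule with error
$$O\Big(\frac1{KR}\sum_j\min\Big\{\sigma_j^2,\frac{\log R}{R}\Big\}+\frac1{R^3}\Big).$$
In effect, the losses cap the noise variance in each direction at about $1/R$. For $4\le K\le R$, the two bounds determine the minimax rate up to logarithms, both in dimension $d\ge C\log R$ and for polynomially decaying spectra.

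Third, we show that changing only the temperature of the softmax in [1], with learning rates of order $1/r$, gives error $O(R^{-3/2})$ in fixed dimension. This exponent is exact for our schedule with two workers. Both upper bounds need validator precision $r^{-4}$ in block $r$, whereas the analysis in [1] uses precision of order $2^{-r}$.

Section 2 reviews earlier work. Section 3 defines the protocols and states the main results, Section 4 gives two limiting examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related Works

Several methods weight or filter parallel updates by their losses. Guo et al. [3] use Boltzmann weights in parallel stochastic gradient descent (SGD). Zeno [4] discards updates with a poor estimated descent, and FedLBW [5] uses inverse losses on a proxy data set. MeritFed [6] is the closest in its use of an accurate loss. It minimizes the loss over all convex combinations of the updates, and it is proved to match parallel SGD. We know of no guarantee for these methods that decays faster than $1/(KR)$ under nonvanishing noise. We also know of no earlier lower bound for arbitrary loss based weights.

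An algorithm that may query exact values at points of its own choosing converges linearly in fixed dimension [7]. The validators of [1] score only the workers' models, and our lower bound concerns that architecture.

We borrow three ideas from other settings. Herding [8], online thinning [9] and gradient balancing [10] select or order samples so that their errors cancel faster than independent errors do. In evolution strategies, weighting random proposals by fitness produces a drift of the form covariance times gradient [11]. Richardson extrapolation between two learning rates removes the leading bias of SGD [12]. We apply extrapolation to a different bias, which the weights themselves create.

## 3 Loss Weighted Framework

### 3.1 Protocols

The goal is to minimize $F(w)=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$ over $\mathbb R^d$. A *loss weighted protocol* starts from a given $\tilde w^0$ and performs the following steps in blocks $r=1,\dots,R$.

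1. The miner announces learning rates $\alpha^r_1,\dots,\alpha^r_K\in[0,1]$.
2. Worker $i$ draws a fresh $\xi_i^r\sim\mathcal D$ and forms $w_i^r=\tilde w^{r-1}-\alpha_i^r\nabla f(\tilde w^{r-1};\xi_i^r)$.
3. The validators report losses $\hat F(w_1^r),\dots,\hat F(w_K^r)$.
4. The miner chooses a probability vector $p^r$ and sets $\tilde w^r=\sum_ip_i^rw_i^r$.

The rates and weights may be randomized and may depend arbitrarily on earlier blocks. The weights depend on the current samples only through the reported losses. Algorithm 2 of [1] with one local step is such a protocol. A sample $\xi$ may represent a minibatch.

### 3.2 Two Aggregation Rules

Let $\alpha_r=8/(r+r_0)$ and let $\gamma>0$ be a parameter.

**Cooled softmax** ($K\ge2$). Every worker uses rate $\alpha_r$, and
$$p_i^r\propto\exp\big(-\beta_r\hat F(w_i^r)\big),\qquad \beta_r=\frac K{K-1}\cdot\frac{\gamma}{\alpha_r^2}.$$

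To first order, these weights add a drift $-\gamma\Sigma\nabla F$, where $\Sigma$ is the noise covariance. This drift does not shrink with the learning rate, and it is strongest in the noisiest directions. However, the quadratic term of the loss also favors short steps, which creates a bias when the noise is skewed. The next rule cancels this bias.

**Two-rate aggregation** ($K\ge4$). After ignoring at most three workers, assume that 4 divides $K$. Split the workers into pairs. Half of the pairs have type $\theta=2/3$ and half have type $\theta=4/3$. Both members of a pair use rate $\theta\alpha_r$. Write $[t]_b$ for $t$ clipped to $[-b,b]$, and put
$$\phi_{2/3}(t)=2[t]_{1/3},\qquad \phi_{4/3}(t)=-[t]_{1/6}.$$
A pair $(i,i')$ of type $\theta$ receives the weights
$$p_i^r=\frac{1+\phi_\theta(t)/\theta}K,\qquad p_{i'}^r=\frac{1-\phi_\theta(t)/\theta}K,\qquad t=\frac{2\gamma}{\theta\alpha_r^2}\big(\hat F(w_{i'}^r)-\hat F(w_i^r)\big).$$
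These weights are nonnegative and sum to one. In pairs with the larger rate, the model with the higher loss is deliberately given more weight.

### 3.3 Analysis

| Symbol | Meaning |
|---|---|
| $w^*,\ F^*$ | Minimizer and minimum of $F$ |
| $\zeta(w;\xi)$ | Gradient noise $\nabla f(w;\xi)-\nabla F(w)$ |
| $\Sigma$ | Covariance of $\zeta(w^*;\xi)$ |
| $\sigma_1^2\ge\sigma_2^2\ge\dots$ | Eigenvalues of $\Sigma$ |

We scale the problem so that the strong convexity constant and the noise bound equal one. Fix $\Lambda\ge1$.

**Assumption 1.** The reported losses satisfy $|\hat F(w_i^r)-F(w_i^r)|\le r^{-4}$.

**Assumption 2.** We have $I\preceq\nabla^2F\preceq\Lambda I$, the Hessian is $\Lambda$-Lipschitz in operator norm, and $\|\tilde w^0-w^*\|\le\Lambda$.

**Assumption 3.** For all $w$ and $\xi$, we have $\mathbb E\,\zeta(w;\cdot)=0$, $\|\zeta(w;\xi)\|\le1$ and $\|\zeta(w;\xi)-\zeta(w^*;\xi)\|\le\Lambda\|w-w^*\|$.

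Our first result limits every protocol, including one designed for the particular instance.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $\ell=\log(2KR)$, let $k,n\ge C_0\ell$ be integers, and let $m,s>0$ satisfy*
$$2km^2+ns^2\le1,\qquad s^2\le\frac{m^2}{C_0R\ell}.$$
*There is an instance in dimension $k+n$ that satisfies Assumptions 2 and 3 with $\Lambda=1$ and has $\Sigma\preceq\mathrm{diag}(m^2I_k,s^2I_n)$. On this instance, every loss weighted protocol with exact losses satisfies*
$$\mathbb P\Big(\min_{r\le R}F(\tilde w^r)-F^*\ge\frac{ns^2}{288KR}\Big)\ge\frac12.$$

The next result gives the upper bounds. Neither rule needs to know $\Sigma$.

**Theorem 2.** *There are positive constants $r_0,c_0,C$, depending only on $\Lambda$, such that the following holds under Assumptions 1–3. Let $R\ge2$ and $0<\gamma\le c_0/\log R$, and put*
$$\Psi=\frac1{KR}\sum_j\min\Big\{\sigma_j^2,\frac1{\gamma R}\Big\}.$$

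*(a) Two-rate aggregation satisfies $\mathbb EF(\tilde w^R)-F^*\le C(\Psi+R^{-3})$.*

*(b) Cooled softmax satisfies $\mathbb EF(\tilde w^R)-F^*\le C(\Psi+\gamma/R+R^{-3})$.*

If $d\le c_0^2KR/\log^2R$, we may take $\gamma=\sqrt{d/(KR)}$ in part (b). The error is then $O(\sqrt{d/K}\,R^{-3/2}+R^{-3})$.

Define the minimax error of a class of instances as the infimum over loss weighted protocols of the supremum over the class of $\mathbb EF(\tilde w^R)-F^*$, with exact losses.

**Corollary 1.** *Let $4\le K\le R$, and consider instances satisfying Assumptions 2 and 3.*

*(a) In dimension $d\ge C\log R$, the minimax error lies between*
$$\frac c{KR}\min\Big\{1,\frac d{R\log^2R}\Big\}\qquad\text{and}\qquad\frac C{KR}\min\Big\{1,\frac{d\log R}R\Big\},$$
*where $c,C>0$ depend only on $\Lambda$.*

*(b) Fix $\nu>1$ and let $R\ge2^\nu$. Over instances of arbitrary dimension with $\sigma_j^2\le j^{-\nu}$, the minimax error is $K^{-1}R^{-2+1/\nu}$, up to constants and powers of $\log R$ that depend only on $\Lambda$ and $\nu$.*

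*Proof.* For the upper bounds, use Theorem 2(a) with $\gamma=c_0/\log R$. We have $\operatorname{tr}\Sigma\le1$, $R^{-3}\le1/(KR^2)$ and $\sum_j\min\{j^{-\nu},\tau\}=O(\tau^{1-1/\nu})$.

For the lower bounds, use Theorem 1 with $k=\lceil C_0\ell\rceil$. In (a), take $m^2=1/(4k)$, $n=d-k$ and $s^2=\min\{1/(2n),\,m^2/(C_0R\ell)\}$. In (b), take $m^2=k^{-\nu}/4$, $s^2=m^2/(C_0R\ell)$ and $n=\lfloor s^{-2/\nu}/2\rfloor$. Then $n\ge k$, $ns^2\le1/2$ and $s^2\le(k+n)^{-\nu}$, so the instance belongs to the class. ∎

## 4 Examples

The first example shows that the bounded variance assumption of [1] must be strengthened before any protocol can beat plain averaging. It uses a standard two-point distribution from mean estimation [13].

**Proposition 1.** *There is a one-dimensional instance with $F(w)=w^2/2$, $\tilde w^0=1$ and additive noise of variance at most one on which every loss weighted protocol has $F(\tilde w^R)-F^*\ge1/(4KR)$ with probability at least $1/2$.*

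The second example shows that the gap between our two rules is real.

**Proposition 2.** *Let $K=d=2$ and fix $r_0$. There are $c,C>0$ such that, for all $R\ge C$ and $0<\gamma\le c$, some instance satisfying Assumptions 2 and 3 with $\Lambda=1$ makes cooled softmax with exact losses satisfy*
$$\max_{R/2\le r\le R}\mathbb EF(\tilde w^r)-F^*\ge cR^{-3/2}.$$

This proposition concerns only the schedule of Section 3.2.

## 5 Conclusion

In the setting of Corollary 1(a), accurate validators improve the worst-case error of plain averaging by the factor $\min\{1,d/R\}$, up to logarithms, and no loss weighted protocol does better. The two bounds differ by $O(\log^3R)$. We do not determine the minimax rate below logarithmic dimension or with several local steps. Our results also do not cover malicious participants, or validators whose errors stay bounded away from zero.

## Appendix

Auxiliary notation is local to each part.

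### A. Proof of Theorem 1

We use the Chernoff bounds $\mathbb P(\chi_k^2>2k)\le e^{-k/8}$ and $\mathbb P(\chi_k^2<k/2)\le e^{-k/16}$. We also use two standard facts about uniform points on the unit sphere of $\mathbb R^n$ [14].

- A coordinate exceeds $t$ in absolute value with probability at most $2e^{-nt^2/2}$.
- A function of any number of independent such points that is 1-Lipschitz in the Euclidean product metric deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$, where $c$ is universal.

The first lemma says that chi-square noise hides a small shift.

**Lemma 1.** *Let $W\sim\chi^2_{k'}$ with $k'\ge8$, let $\varepsilon$ be an independent uniform sign, and let $Y=W+h\varepsilon$ with $h\ge0$. Then $|\mathbb E[\varepsilon\mid Y]|\le2h$ with probability at least $1-e^{-k'/16}$.*

*Proof.* We may assume $h\le1$. If $\varphi$ is the density of $W$, then
$$\mathbb E[\varepsilon\mid Y]=\tanh\Big(\frac12\log\frac{\varphi(Y-h)}{\varphi(Y+h)}\Big).$$
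When $W\ge k'/2$, both arguments of $\varphi$ are at least $k'/4$. For $y\ge k'/4$ we have $|(\log\varphi)'(y)|=|\frac{k'-2}{2y}-\frac12|\le2$. ∎

**Lemma 2.** *Let $Q>0$. Suppose $\mathbb ES=0$, $\mathbb ES^2\le Q/20$ and $\mathbb ES^4\le7(Q/20)^2$. Then for every real $b$,*
$$\mathbb E\frac1{(b+S)^2+Q}\le\frac1{b^2+Q/2}.$$

*Proof.* Put $A=b^2+Q$ and $\delta=2bS+S^2$, so that $\mathbb E\delta\ge0$. We have
$$\frac1{A+\delta}=\frac1A-\frac\delta{A^2}+\frac{\delta^2}{A^2(A+\delta)}.$$
Since $\delta^2\le8S^2(b+S)^2+2S^4$, we get $\delta^2/(A+\delta)\le8S^2+2S^4/Q$. The mean of this quantity is at most $Q/2$. The expectation in the lemma is therefore at most $1/A+Q/(2A^2)\le1/(A-Q/2)$. ∎

*Proof of Theorem 1.*

**The instance.** Let $f(w;\xi)=\frac12\|w\|^2-\langle w,\xi\rangle$ and $T=ns^2$. Let $\xi=(U,V)$ have independent parts. The vector $V$ is uniform on the sphere of radius $\sqrt T$ in $\mathbb R^n$. The vector $U$ is $N(0,m^2I_k)$ conditioned on $\|U\|^2\le2km^2$. Start from a unit vector supported on the last $n$ coordinates. Then $F(w)=\frac12\|w\|^2$, and the assumptions and the covariance bound hold.

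We analyze the protocol with unconditioned Gaussian $U$. The two runs can be coupled to agree except with probability $KRe^{-k/8}$.

**What the losses reveal.** Fix a block, and condition on the past and on the protocol's random seed. Write the current model as $(t,x)\in\mathbb R^k\times\mathbb R^n$, and suppose $X=\|x\|>0$. Workers with rate zero reveal nothing and contribute no displacement, so we omit them from the sums below. Decompose
$$V_i=\varepsilon_iP_i\,\frac xX+\sqrt{T-P_i^2}\,Z_i.$$
Here $P_i\ge0$, $\varepsilon_i$ is a uniform sign, and $Z_i$ is uniform on the unit sphere of $x^\perp$. These three variables are independent.

Worker $i$ submits $(1-\alpha_i)(t,x)+\alpha_i(U_i,V_i)$. Its loss is an affine function, with coefficients fixed by the past, of $Y_i=W_i+h_i\varepsilon_i$, where
$$W_i=\frac{\|U_i+(1-\alpha_i)t/\alpha_i\|^2}{m^2},\qquad h_i=\frac{2(1-\alpha_i)XP_i}{\alpha_im^2}.$$
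The variable $W_i$ is noncentral chi-square. On an extended probability space, it is therefore $\chi^2_{k+2N_i}$ conditionally on a Poisson variable $N_i$.

Let $\mathcal G$ be generated by the past and all $(P_i,N_i,Y_i)$. The weights $p_i$ are $\mathcal G$-measurable. Given $\mathcal G$, all the $\varepsilon_i$ and $Z_i$ are independent, and the $Z_i$ remain uniform. Put $\bar\varepsilon_i=\mathbb E[\varepsilon_i\mid\mathcal G]$.

Let $E_1\in\mathcal G$ be the event that $|\bar\varepsilon_i|\le2h_i$ and $P_i^2\le16s^2\ell$ for all $i$. By Lemma 1 and the coordinate bound, $E_1$ fails with probability at most $K(e^{-k/16}+2e^{-8\ell})$.

**One block.** Put $\kappa_i=p_i\alpha_i$, $a=\sum_i\kappa_i$ and $Q=\frac T4\sum_i\kappa_i^2$. Then $Q\ge Ta^2/(4K)$. If $Q=0$, the model does not move and inequality (2) below is immediate, so suppose $Q>0$.

The component of the new $x$ along $x/X$ is $b+S$, where
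$$b=(1-a)X+\sum_i\kappa_iP_i\bar\varepsilon_i,\qquad S=\sum_i\kappa_iP_i(\varepsilon_i-\bar\varepsilon_i).$$
On $E_1$, for large $C_0$,
$$\Big|\sum_i\kappa_iP_i\bar\varepsilon_i\Big|\le\sum_ip_i\frac{4XP_i^2}{m^2}\le\frac{64s^2\ell}{m^2}X\le\frac X{2R}.\tag{1}$$
The learning rates cancel in (1): a shorter step reveals more about its sign but moves the model proportionally less.

On $E_1$ we also have $\tau:=\sum_i\kappa_i^2P_i^2\le64Q\ell/n\le Q/20$. Conditional independence gives $\mathbb E[S^2\mid\mathcal G]\le\tau$ and $\mathbb E[S^4\mid\mathcal G]\le7\tau^2$.

The orthogonal component of the new $x$ is $\sum_ig_iZ_i$, where $g_i=\kappa_i\sqrt{T-P_i^2}$. Let $E_2$ be the event that its squared norm is at least $Q$. On $E_1$ we have $\|g\|^2\ge2Q$. The function $\|\sum_ig_iZ_i\|/\|g\|$ is 1-Lipschitz with mean square one, so its mean is $1-O(1/n)$. Hence $\mathbb P(E_1\setminus E_2)\le2e^{-c'n}$ for a universal $c'>0$.

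By (1) and the Cauchy–Schwarz inequality,
$$\Big(1-\frac1{2R}\Big)^2\le\Big(\frac{|b|}X+a\Big)^2\le\Big(b^2+\frac Q2\Big)\Big(\frac1{X^2}+\frac{8K}T\Big).$$
Lemma 2, applied conditionally on $\mathcal G$, now shows that the new norm $X_+$ satisfies
$$\mathbb E\big[X_+^{-2}\mathbf 1_{E_1\cap E_2}\big]\le\Big(1-\frac1{2R}\Big)^{-2}\Big(X^{-2}+\frac{8K}T\Big).\tag{2}$$

**All blocks.** Let $E$ be the event that $E_1\cap E_2$ holds in every block. On $E$ all the norms are positive. Iterating (2) and using $(1-\frac1{2R})^{-2R}\le4$ gives
$$\mathbb E[X_R^{-2}\mathbf 1_E]\le4(1+8KR/T)\le36KR/T.$$
By Markov's inequality, $\mathbb P\big(E,\ X_R^2<T/(144KR)\big)\le1/4$. For large $C_0$, the failure of $E$ and the failure of the coupling have total probability at most $1/4$. Since $F(\tilde w^R)\ge X_R^2/2$, the claim holds for the last model.

To obtain the minimum over $r$, apply this conclusion to the modified protocol that sets all rates to zero once $F(\tilde w^r)<T/(288KR)$. ∎

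### B. Proof of Theorem 2

We compare the iterates with a linear process that has the additional drift $-\gamma\Sigma\nabla F$. Constants $c,C$ and those in $O(\cdot)$ depend only on $\Lambda$. We first choose $r_0$ large and then $c_0$ small. In particular, $\alpha_0,\gamma\le1/(2\Lambda)$.

In block $r$, let $\mathbb E_r$ denote expectation given the past, and write
$$\alpha=\alpha_r,\quad\lambda=\gamma/\alpha,\quad x=\tilde w^{r-1}-w^*,\quad u=\nabla F(\tilde w^{r-1}),\quad H=\nabla^2F(w^*).$$
A superscript $+$ marks a value after the block. Put $\zeta_i=\zeta(\tilde w^{r-1};\xi_i^r)$, $\zeta_i^*=\zeta(w^*;\xi_i^r)$ and $\eta_i=\zeta_i-\zeta_i^*$. These vectors are conditionally centered. The assumptions give
$$\|\eta_i\|\le\Lambda\|x\|,\qquad\|u\|\le\Lambda\|x\|,\qquad\|u-Hx\|\le\Lambda\|x\|^2.\tag{3}$$

For both rules, $\hat q_i=p_i^r\alpha_i^r/\alpha$ defines a probability vector. Therefore $\|x^+\|\le(1-\alpha)\|x\|+\alpha$, and $\|x\|\le\Lambda$ in every block.

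Let $q$ be the vector that exact losses would produce in place of $\hat q$. Both rules are Lipschitz in the losses, so $\|\hat q-q\|_1\le C\gamma\alpha^{-2}r^{-4}\le\alpha^2$ for small $c_0$. Thus
$$x^+=x-\alpha\Big(u+\sum_iq_i\zeta_i+\omega\Big),\qquad\|\omega\|\le\alpha^2.\tag{4}$$

**The softmax weights.** Put $\lambda'=\lambda K/(K-1)$. Taylor's theorem gives
$$\log q_i=\lambda'\langle u,\zeta_i\rangle+O(\gamma)+\text{a term independent of }i.\tag{5}$$

**The two-rate weights.** Take a generic pair of fresh samples $\xi,\xi'$, with noises $\zeta,\zeta'$ and stochastic gradients $g,g'$. Put $\chi=(\zeta-\zeta')/2$, define $\chi^*$ in the same way at $w^*$, and let $z=4\lambda\langle u,\chi\rangle$. If this pair is run with type $\theta$, its exact statistic is $t=z+Q_\theta$, where
$$Q_\theta=\theta\gamma\big(g'^\top\nabla^2F(\tilde w^{r-1})g'-g^\top\nabla^2F(\tilde w^{r-1})g\big)+O(\gamma\alpha).$$
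Hence $|Q_\theta|\le1/48$ for small $c_0$. The quadratic terms cancel in
$$e_0:=2Q_{2/3}-Q_{4/3}=O(\gamma\alpha).$$
Define the random function
$$\Phi(s)=2[s-e_0+Q_{2/3}]_{1/3}-[s-e_0+Q_{4/3}]_{1/6}.$$
Whenever the second term is unclipped, so is the first. Thus $\Phi$ is nondecreasing and 2-Lipschitz. Also $\Phi(s)=s$ for $|s|\le1/12$, because neither term is clipped there.

There are $K/4$ pairs of each type. For every centered function $h$ of a sample, we therefore have
$$\mathbb E_r\sum_iq_ih(\xi_i^r)=\tfrac14\mathbb E_r\big[\Phi(z+e_0)(h(\xi)-h(\xi'))\big].\tag{6}$$

We now prove four lemmas.

**Lemma 3.** *Let $b_r$ be a fixed nonnegative linear combination of $1,\alpha_r,\dots,\alpha_r^4$. Then $(1-\alpha_r)b_{r-1}\le(1-\alpha_r/2)b_r$. If nonnegative numbers satisfy $\delta_r\le(1-\alpha_r)\delta_{r-1}+\alpha_rb_r$, then $\delta_r\le2b_r+\delta_0(\alpha_r/\alpha_0)^4$.*

*Proof.* We have $(\alpha_r/\alpha_{r-1})^4=(1-\alpha_r/8)^4\ge1-\alpha_r/2$ and $1-\alpha_r\le(1-\alpha_r/2)^2$. This proves the first claim. The second follows by induction. ∎

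**Lemma 4.** *For both rules, $\mathbb P(\|\tilde w^r-w^*\|^2>t)\le Ce^{-t/(2\alpha_r)}$.*

*Proof.* We first show that $\mathbb E_r\langle u,\sum_iq_i\zeta_i\rangle\ge-C\alpha$. For two-rate aggregation this follows from (6), $z\Phi(z)\ge0$ and $e_0=O(\gamma\alpha)$. For softmax, the softmax weighted mean of a list is at least its arithmetic mean [1, Proposition 1]. By (5),
$$\sum_iq_i\langle u,\zeta_i\rangle\ge\frac1K\sum_i\langle u,\zeta_i\rangle-C\alpha,$$
and we take expectations.

Let $G_r=F(\tilde w^r)-F^*$. Smoothness and (4) give
$$G_r\le G_{r-1}-\alpha\|u\|^2-\alpha\Big\langle u,\sum_iq_i\zeta_i\Big\rangle+C\alpha^2.$$
The inner product lies in $[-\|u\|,\|u\|]$. Hoeffding's lemma and $\|u\|^2\ge2G_{r-1}$ yield
$$\mathbb E_re^{G_r/\alpha}\le\exp\big((1-\alpha)G_{r-1}/\alpha+C\alpha\big).$$
Put $m_r=\log\mathbb Ee^{G_r/\alpha_r}$. Lemma 3 and Jensen's inequality give $m_r\le(1-\alpha/2)m_{r-1}+C\alpha$, so $m_r\le C$. The claim follows from Markov's inequality and $\|\tilde w^r-w^*\|^2\le2G_r$. ∎

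Define $M_r=\frac1K\sum_i\zeta_i^*$ for softmax, and $M_r=\sum_iq_i\zeta_i^*-\mathbb E_r\sum_iq_i\zeta_i^*$ for two-rate aggregation. In both cases $M_r$ is a sum of conditionally independent centered vectors of norm at most $6/K$, with one vector per worker or per pair. Moreover,
$$\|M_r\|\le2,\qquad\mathbb E_rM_rM_r^\top\preceq8\Sigma/K.$$
For pairs, the covariance bound follows from $q_i+q_{i'}\le8/(3K)$ and Cauchy–Schwarz. The comparison process is
$$y_0=0,\qquad y_r=y_{r-1}-(\alpha_rI+\gamma\Sigma)Hy_{r-1}-\alpha_rM_r.$$
Split $\Sigma=\Sigma_1+\Sigma_2$ spectrally, where $\Sigma_1$ contains the $d_0$ eigenvalues that exceed $\alpha_R/\gamma$. Put
$$\psi_r=\frac{d_0\alpha_r^2}{\gamma K}+\frac{\alpha_r\operatorname{tr}\Sigma_2}K,\qquad\text{so that }\psi_R\le64\Psi.$$

**Lemma 5.** *For $r\le R$, we have $\|y_r\|\le2\sqrt\Lambda$ and $\mathbb E\|y_r\|^2\le C\psi_r$. For every fixed $h$ with $\|h\|\le1$,*
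$$\mathbb P\big(\lambda|\langle Hy_{r-1},h\rangle|>t\big)\le2\exp\Big(-\frac{cKt^2}{\gamma(1+t)}\Big).\tag{7}$$

*Proof.* Put $\tilde y_r=H^{1/2}y_r$, $S=H^{1/2}\Sigma H^{1/2}$ and $B_r=I-\alpha_rH-\gamma S$. Then
$$\tilde y_r=B_r\tilde y_{r-1}-\alpha_rH^{1/2}M_r,\qquad0\preceq B_r\preceq(1-\alpha_r)I-\gamma S.$$
Induction gives $\|y_r\|\le\|\tilde y_r\|\le2\sqrt\Lambda$.

Define $W_0=0$, $W_r=B_rW_{r-1}B_r+8\alpha_r^2S/K$ and $\kappa_r=8\alpha_r^2/(\gamma K)$. Then $\mathbb E\tilde y_r\tilde y_r^\top\preceq W_r$. Using $B_r^2\preceq B_r$, induction and Lemma 3 give
$$W_r\preceq\kappa_{r-1}B_r+\kappa_r\gamma S\preceq(1-\alpha_r)\kappa_{r-1}I\preceq\kappa_rI.$$

Unroll $\langle\tilde y_r,H^{1/2}h\rangle$ into the summands of $M_1,\dots,M_r$. This is a martingale sum with predictable variance at most $\Lambda\kappa_r$. An increment from block $j$ is bounded by
$$\frac{C\alpha_j}K\prod_{i=j+1}^r(1-\alpha_i)\le\frac{C\alpha_r}K.$$
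Freedman's inequality [15] bounds the two-sided tail of a martingale with predictable variance at most $v$ and increments bounded by $b$ by $2\exp(-t^2/(2v+2bt/3))$. Applying it at time $r-1$ and rescaling by $\lambda$ proves (7).

Let $\Pi$ be the orthogonal projection onto the kernel of $H^{1/2}\Sigma_1H^{1/2}$. The complement of this kernel has dimension $d_0$, so $\mathbb E\|(I-\Pi)\tilde y_r\|^2\le d_0\kappa_r$. Also
$$\|\Pi(I-B_r)\|\le\Lambda\alpha_r+\gamma\Lambda\|\Sigma_2\|\le2\Lambda\alpha_r.$$
Hence, for every vector $y$,
$$\|\Pi B_ry\|\le(1-\alpha_r)\|\Pi y\|+2\Lambda\alpha_r\|(I-\Pi)y\|.$$
Squaring, using convexity and adding the variance of the noise gives
$$\mathbb E\|\Pi\tilde y_r\|^2\le(1-\alpha_r)\mathbb E\|\Pi\tilde y_{r-1}\|^2+4\Lambda^2\alpha_rd_0\kappa_{r-1}+8\Lambda\alpha_r^2\operatorname{tr}\Sigma_2/K.$$
The last two terms total at most $C\alpha_r\psi_r$, and Lemma 3 completes the proof. ∎

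Write $y=y_{r-1}$, $\Delta=x-y$ and $v=H\Delta$. By (4),
$$\Delta^+=\Delta-\alpha\Big(v+J+(u-Hx)+\sum_iq_i\eta_i+\omega\Big),\qquad J=\sum_iq_i\zeta_i^*-M_r-\lambda\Sigma Hy.\tag{8}$$
For two-rate aggregation, put $a=4\lambda\langle Hy,\chi^*\rangle$ and $A=|a|$. For softmax, put $a_i=\lambda'\langle Hy,\zeta_i^*\rangle$ and $A=\max_i|a_i|$. The fresh starred noises are independent of $y$. So (7) and a union bound give $\mathbb EA^2\le C\gamma$ and $\mathbb EA^4\le C\gamma^2$. Deterministically, $A\le C\lambda$ and $\|v\|\le C$.

Fix a threshold $c_1>0$ that depends only on $\Lambda$. By Lemma 4 and (7), the event
$$\mathcal B=\{(1+\lambda)\|x\|^2>c_1\text{ or }A^2>c_1\}$$
has probability at most $C(e^{-c/\gamma}+e^{-c/\alpha})$. For small $c_0$ this is $O(\alpha^6)$, because $\gamma\le c_0/\log R$ and $\alpha\ge c/R$. Therefore
$$(1+\lambda)^2\,\mathbb P(\mathcal B)\le C\alpha^4.\tag{9}$$

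Let $\mathcal E_r=\alpha_r^3$ for two-rate aggregation, and let $\mathcal E_r=\gamma\alpha_r+\alpha_r^3$ for softmax. The last lemma shows that the weights pull $x$ toward $y$, even when they saturate.

**Lemma 6.** *For each rule there is a random variable $D\ge0$ such that*

*(i) $\mathbb E\langle v,J\rangle\ge c\,\mathbb ED^2/\lambda-C\lambda\,\mathbb E\|x\|^4-C\mathcal E_r$;*

*(ii) $\alpha\,\mathbb E\|J\|^2\le C\alpha\,\mathbb ED^2+C\mathcal E_r$;*

*(iii) $|\mathbb E\langle v,\sum_iq_i\eta_i\rangle|\le C\,\mathbb E[\|v\|\|x\|(D+A)]$.*

*Only the constants multiplying $\mathcal E_r$ depend on the choice of $r_0$.*

*Proof for two-rate aggregation.* Let $\delta=\Phi(z+e_0)-\Phi(a)$ and $D=|\delta|$. Since $\mathbb E_r\chi^*\chi^{*\top}=\Sigma/2$, we have $\frac12\mathbb E_r[a\chi^*]=\lambda\Sigma Hy$. Thus (6) gives
$$J=\tfrac12\mathbb E_r[\delta\chi^*]+\tfrac12\mathbb E_r[(\Phi(a)-a)\chi^*].$$
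We have $|\Phi(a)-a|\le A\mathbf 1\{A>1/12\}$. By (9), the norm of the second term has first and second moments $O(\alpha^4)$. This proves (ii).

By (3),
$$z+e_0-a=4\lambda\langle v,\chi^*\rangle+e,\qquad|e|\le C(\gamma\alpha+\lambda\|x\|^2).$$
Since $\Phi$ is nondecreasing and 2-Lipschitz, $\delta\cdot(z+e_0-a)\ge D^2/2$. Consequently
$$4\lambda\delta\langle v,\chi^*\rangle\ge D^2/2-D|e|\ge D^2/4-e^2.$$
As $(\gamma\alpha)^2/\lambda=\gamma\alpha^3$, this proves (i). For (iii), apply (6) to $\eta$ and use $|\Phi(z+e_0)|\le D+2A$.

*Proof for softmax.* Let $\bar a$ be the mean of the $a_i$. Set $\pi_i=(1+a_i-\bar a)/K$ if $A\le1/4$, and $\pi_i=1/K$ otherwise. Put $D=\|q-\pi\|_1$.

The vector $Z=\frac1K\sum_i(a_i-\bar a)\zeta_i^*$ satisfies $\|Z\|\le2A$ and $\mathbb E_rZ=\lambda\Sigma Hy$. Therefore
$$J=\sum_i(q_i-\pi_i)\zeta_i^*+J',\qquad J'=Z\mathbf 1\{A\le1/4\}-\mathbb E_rZ.$$
We have $\mathbb E\|J'\|^2\le C\gamma$, which proves (ii). By (9), $\mathbb E\|\mathbb E_rJ'\|=O(\alpha^4)$.

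In both cases of its definition, $\log(K\pi_i)=a_i-\bar a+O(A^2)$. Together with (3) and (5), this gives
$$\log(q_i/\pi_i)=\lambda'\langle v,\zeta_i^*\rangle+e_i+\text{a term independent of }i,$$
where $|e_i|\le C(\gamma+A^2+\lambda\|x\|^2)$. Pinsker's inequality, applied in both directions, gives $\sum_i(q_i-\pi_i)\log(q_i/\pi_i)\ge D^2$. Hence
$$\lambda'\sum_i(q_i-\pi_i)\langle v,\zeta_i^*\rangle\ge\tfrac12D^2-\tfrac12\max_ie_i^2.$$
Since $\mathbb EA^4\le C\gamma^2$ and $\gamma^2/\lambda=\gamma\alpha$, this proves (i).

Finally, $\mathbb E_r\sum_iq_i\eta_i=\mathbb E_r\sum_i(q_i-1/K)\eta_i$ and $\sum_i|q_i-1/K|\le D+2A$. This proves (iii). ∎

*Proof of Theorem 2.* Write $\|\Delta\|_H^2=\Delta^\top H\Delta$, so that $\|\Delta\|^2\le\|\Delta\|_H^2\le\|v\|^2$. Expand $\|\Delta^+\|_H^2$ using (8), and apply (3) and Lemma 6. This gives
$$\begin{aligned}\frac{\mathbb E\|\Delta^+\|_H^2-\mathbb E\|\Delta\|_H^2}{\alpha}\le\mathbb E\Big[&-2\|v\|^2-\frac{cD^2}\lambda+C\lambda\|x\|^4+C\|v\|\|x\|(D+A)\\&+C\|v\|(\|x\|^2+\alpha^2)+C\alpha(\|v\|^2+\|x\|^2+D^2)\Big]+C\mathcal E_r.\end{aligned}$$
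For small $\gamma$, the term $C\alpha D^2=C\gamma D^2/\lambda$ is at most $cD^2/(2\lambda)$. Young's inequality gives
$$C\|v\|\|x\|D\le\frac{cD^2}{2\lambda}+C'\lambda\|x\|^2\|v\|^2,$$
$$C\|v\|(A\|x\|+\|x\|^2+\alpha^2)\le\tfrac12\|v\|^2+C'(A^2\|x\|^2+\|x\|^4+\alpha^4).$$
Put $\Theta=(1+\lambda)\|x\|^2+A^2+\alpha$. Since $\|x\|^2\le2\|v\|^2+2\|y\|^2$, we obtain
$$\frac{\mathbb E\|\Delta^+\|_H^2-\mathbb E\|\Delta\|_H^2}{\alpha}\le-\tfrac32\mathbb E\|v\|^2+C_1\mathbb E\big[\Theta(\|v\|^2+\|y\|^2)\big]+C\mathcal E_r,$$
where $C_1$ does not depend on $r_0$.

Take $c_1=1/(6C_1)$, and choose $r_0$ so that $\alpha_0\le c_1$. Outside $\mathcal B$ we have $C_1\Theta\le1/2$. The contribution of $\mathcal B$ is $O(\alpha^4)$ by (9), because $\Theta\le C(1+\lambda)^2$. Lemma 5 now gives
$$\mathbb E\|\Delta^+\|_H^2\le(1-\alpha_r)\mathbb E\|\Delta\|_H^2+C\alpha_r(\psi_r+\mathcal E_r).$$
By Lemma 3, the value of $\mathbb E\|\Delta\|_H^2$ after block $R$ is at most $C(\psi_R+\mathcal E_R)$. Adding the bound on $\mathbb E\|y_R\|^2$ and using smoothness, we conclude that
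$$\mathbb EF(\tilde w^R)-F^*\le C(\psi_R+\mathcal E_R).$$
Since $\psi_R\le64\Psi$ and $\alpha_R\le8/R$, both parts follow. ∎

### C. Proofs of Propositions 1 and 2

Both proofs use $f(w;\xi)=\frac12\|w\|^2-\langle w,\xi\rangle$ with centered $\xi$. A worker then submits $(1-\alpha)w+\alpha\xi$.

*Proof of Proposition 1.* Let $\pi=1/(2KR)$. Let $\xi=\sqrt\pi$ with probability $1-\pi$, and $\xi=-(1-\pi)/\sqrt\pi$ otherwise. The mean is zero and the variance is $1-\pi$. With probability at least $1/2$, all $KR$ samples equal $\sqrt\pi$. Every model then stays in $[\sqrt\pi,1]$ and has loss at least $\pi/2$. ∎

*Proof of Proposition 2.* Let $x$ be the current model, $b=(1-\alpha)x$ and $\lambda=\gamma/\alpha$. With samples $\xi,\xi'$, the update is
$$x^+=b+\alpha\frac{\xi+\xi'}2+\alpha\frac{\xi-\xi'}2\tanh\Big(\lambda\langle b,\xi'-\xi\rangle+\frac\gamma2(\|\xi'\|^2-\|\xi\|^2)\Big).$$
For $R/2\le r\le R$, the rate $\alpha$ is of order $1/R$ and $\lambda$ is of order $\gamma R$.

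Suppose first that $\gamma\le R^{-1/2}$. Let $\xi=(\pm1,0)$ with equal probabilities. Equal samples give $x_1^+=b_1\pm\alpha$, and opposite samples give $|x_1^+|\ge(1-2\gamma)|b_1|$. Hence
$$\mathbb E(x_1^+)^2\ge(1-2\alpha-4\gamma)\mathbb Ex_1^2+\alpha^2/2.$$
Iterating over the last $\lceil\sqrt R\rceil$ blocks gives an error of at least $cR^{-3/2}$.

Now suppose that $\gamma>R^{-1/2}$, and put $s=(\gamma R)^{-1/2}\le1/2$. Let $\xi=(0,s)$ with probability $1/2$, and $\xi=(\pm\frac12,-s)$ with probability $1/4$ each. Assume for contradiction that $\mathbb E\|\tilde w^r\|^2\le\epsilon\gamma/R$ for all $R/2\le r\le R$, where $\epsilon$ is a small constant.

Consider the contributions to $\mathbb E_r[b_1(x_1^+-b_1)]$. Pairs of identical samples contribute zero in total. Pairs with exactly one sample $(0,s)$ contribute a nonpositive amount, because $\tanh$ is increasing. The remaining pairs have probability $1/8$ and give $x_1^+=b_1-\frac\alpha2\tanh(\lambda b_1)$. Therefore
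$$\mathbb E_r(x_1^+)^2\le x_1^2-\frac\alpha8b_1\tanh(\lambda b_1)+\alpha^2.$$
Summing over $\lceil R/2\rceil<r\le R$ gives $\sum_r\mathbb P(\lambda|b_1|>1)\le C\gamma R\le R/8$ for small $\gamma$.

For the second coordinate,
$$\begin{aligned}\mathbb E_rx_2^+-(1-\alpha)x_2&=\frac{\alpha s}4\sum_\pm\tanh\Big(\frac\gamma8\pm\frac{\lambda b_1}2-2\lambda sb_2\Big)\\&\ge\alpha s\big(c\gamma\mathbf 1\{\lambda|b_1|\le1\}-\lambda s|b_2|\big).\end{aligned}$$
Take expectations and sum over the same blocks. Our assumption bounds the left side by $C\sqrt{\epsilon\gamma/R}$. It also gives $\lambda s\,\mathbb E|b_2|\le C\sqrt\epsilon\,\gamma$. The right side is therefore at least
$$(c-C\sqrt\epsilon)s\gamma=(c-C\sqrt\epsilon)\sqrt{\gamma/R}.$$
This is a contradiction for small $\epsilon$. Since $\gamma/R>R^{-3/2}$, the proposition follows. ∎
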